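# HOW MUCH DOES THE HARD MARGIN COST IN BAYESIAN LINEAR REGRESSION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hard margin estimator discards some directions and runs least squares on the rest. We compare it with the Bayes estimator under Gaussian design, with no condition on the dimension, the spectrum or the signal-to-noise ratio. Let $r$ be the Bayes prediction error divided by the noise variance. If the directions are chosen without the labels, the worst-case error of the best hard margin is $r^2$, with sharp constant. The labels remove the square: ranking the coordinates of one posterior draw and refitting comes within an absolute constant of the Bayes risk, using five extra samples. For independent features this holds for every mixture of product priors unimodal at zero. Without unimodality it fails for every selection rule, even one that knows the true parameter.

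## 1 INTRODUCTION

An over-parameterised linear model can interpolate noise and still predict well, because many directions of small variance act as a regulariser (Bartlett et al., 2020). Cheng, He, Li and Tian argue that a good prior makes these directions unnecessary. Their risk bound for diagonal Gaussian priors is smallest when every penalty is $0$ or $\infty$. This leads to their Hard Margin Algorithm: rank the directions, discard the unimportant ones, and refit by least squares.

Minimising a bound need not minimise the risk. So how much is lost by a hard margin? For orthogonal designs the answer is classical.

**Theorem 1** (see Donoho & Johnstone, 1994). *Suppose $X^TX=nI$ and put $e=\sigma^2/n$. The risks of the best fixed subset and the best diagonal prior satisfy*
$$\sum_i\min(\theta_i^2,e)\le 2\sum_i\frac{\theta_i^2e}{\theta_i^2+e}.$$

With a random design, a discarded direction becomes extra noise, while a retained direction uses up a sample. These two costs multiply, and the factor $2$ fails.

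In this paper we find the sharp replacement for Theorem 1. We then show that one change to the Hard Margin Algorithm, ranking by a posterior draw with an explicit cut-off, restores a constant factor.

## 2 BACKGROUND AND NOTATIONS

### 2.1 Background

We observe $y=X\theta+\epsilon$. The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$ with $\Sigma\succ0$, and $\epsilon\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. The parameter $\theta$ is drawn from a prior, and $X,\theta,\epsilon$ are independent. The prior, $\Sigma$ and $\sigma$ are known.

The risk of an estimator using $n$ samples is $R_n(\hat\theta)=\mathbb E\|\hat\theta-\theta\|_\Sigma^2$. Its infimum over all estimators is the Bayes risk $B_n$, which we assume finite. It is attained by the posterior mean $\bar\theta$ and is non-increasing in $n$.

### 2.2 Related works

Earlier work falls into two groups.

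(1) **Truncation against shrinkage.** Dhillon et al. (2013) show that principal component regression is within a factor $4$ of ridge in fixed design. Kim et al. (2026) show that under Gaussian design it dominates all monotone spectral filters, up to a constant depending on a bound for the signal-to-noise ratio. Wu & Xu (2020) compute proportional limits for weighted ridge and for truncation in the population eigenbasis. We truncate in the given coordinates, compare with the best of all estimators, and allow every signal-to-noise ratio.

(2) **Selecting and pruning variables.** Barbieri & Berger (2004) identify the best single model for prediction in certain orthogonal and nested problems. Hahn & Carvalho (2015) form sparse summaries of a posterior. Belloni & Chernozhukov (2013) bound the error of refitting under sparsity, and Li et al. (2020) derive asymptotic formulas for pruned least squares. Kumar et al. (2024) give an information-theoretic barrier to robust interpolation with data-independent masks. We know of no earlier bound on the ratio between refitted least squares and the Bayes risk that is uniform over dimension, spectrum and noise level.

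### 2.3 Notations

- $c_n=(n+1)/(n-1)$, where $n\ge2$.
- For $S\subset\{1,\dots,p\}$ of size at most the sample size, $\hat\theta_S$ is least squares on the columns in $S$, extended by zeros.
- A selection rule is *label-free* if $S$ depends only on $X$, the known quantities and independent randomness.
- When $\Sigma=\operatorname{diag}\{\mu_i\}$, the *importances* of $\theta$ are $v_i(\theta)=\mu_i\theta_i^2$.
- For $v\in[0,\infty)^p$, let $S_N(v)$ minimise
$$\frac{\sigma^2+\sum_{i\notin S}v_i}{N-1-|S|}\quad\text{over }|S|\le N-2,\tag{1}$$
with ties broken by a fixed rule. It consists of the largest coordinates of $v$.

## 3 MAIN RESULTS

**Theorem 2 (without labels).** *Let $\Sigma$ be arbitrary and $\theta\sim\mathcal N(0,\Lambda)$ with $\Lambda$ diagonal. There is a deterministic set $S$ such that*
$$1+\frac{R_{n+2}(\hat\theta_S)}{\sigma^2}\le\Big(1+\frac{B_n}{\sigma^2}\Big)\Big(1+c_n\frac{B_n}{\sigma^2}\Big).\tag{2}$$

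*Proof.* Lemma 2 bounds an effective dimension in terms of the Bayes risk. Averaging over a determinantal random subset then gives (2). See Appendix A. □

**Theorem 3 (with labels).** *Let $\Sigma$ be diagonal and $N=n+5$. Draw $\tilde\theta$ from the posterior given $N$ samples, put $\hat S=S_N(v(\tilde\theta))$, and refit on the same samples. Then*
$$R_{n+5}(\hat\theta_{\hat S})\le K c_nB_n\tag{3}$$
*in each of the following cases. Here $V$ is an arbitrary random vector, independent of the $g_i$ or $U_i$.*

- *(a) The prior is a centred diagonal Gaussian, and $K=7/2$.*
- *(b) $\theta_i=V_ig_i$ with $g_i$ i.i.d. standard Gaussian, and $K=6$.*
- *(c) $\theta_i=V_iU_i$ with $U_i$ i.i.d. uniform on $[0,1]$, and $K=1100$.*

*Proof.* Appendix B bounds the risk when the true importances are used. Appendix C transfers that bound to the posterior draw. □

Case (b) includes the Laplace, Student, horseshoe and Gaussian spike-and-slab priors. By Khinchine's representation of unimodal laws, case (c) includes every mixture of product priors whose marginals are unimodal at zero.

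For the lower bounds, fix $r>1$ and set
$$\sigma^2=1,\qquad a=r^2/n,\qquad k_0=\lceil n(1-r^{-2})\rceil,\qquad p\ge n.$$
Let $\Sigma$ be diagonal. The first $k_0$ directions have $\mu_i=1$ and independent coefficients $\theta_i\sim\mathcal N(0,a)$. The others have $\theta_i=0$ and $\mu_i=1/(a(p-k_0))$.

**Theorem 4.** *For these problems, as $n\to\infty$:*

- *(a) $1+B_{n-j}\to r$ for every fixed $j$.*
- *(b) If $\log p=o(n)$, every label-free rule has $1+R_n(\hat\theta_S)\ge r^2-o(1)$.*
- *(c) If $p/n\to\infty$, the minimum norm interpolator $\hat\theta$ satisfies $\|\hat\theta-\bar\theta\|_\Sigma\to0$ in probability.*
- *(d) Let $p=\lfloor\gamma n\rfloor$ with $\gamma\ge1$ fixed, and replace the first $k_0$ coefficients by any fixed values $\pm\sqrt a$. The Gaussian-prior estimator still has risk $r-1+o(1)$, but with probability tending to one,*
$$\min_{|S|\le n}\big(1+\|\hat\theta_S-\theta\|_\Sigma^2\big)\ge\frac{r^2}{17\log(e\gamma r)}.$$

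*Proof.* Parts (b) and (d) use concentration simultaneously over all subsets. See Appendix D. □

**Remark 1.** The determinantal identity behind Theorem 2 is taken from Dereziński et al. (2020). Exchanging the truth with a posterior draw is a standard device; see, for example, Jalal et al. (2021). The main new technical step is Lemma 3, which remains valid when the retained directions use almost all the samples.

## 4 DISCUSSION OF THE MAIN RESULTS

**Without labels, the hard margin squares the error.** Up to the factor $c_n$, inequality (2) reads
$$R\le 2B+B^2/\sigma^2.$$
The first term is Theorem 1. By Theorem 4(a,b), the bound is asymptotically attained at every value of $B/\sigma^2$, even if the rule inspects the whole design. Thus the conclusion of Cheng et al. holds up to a factor $2+o(1)$ when $B/\sigma^2\to0$, and can fail by an arbitrary factor otherwise.

The square law also holds for a fixed parameter.

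**Corollary 1.** *Let $\Sigma$ be diagonal and $\theta^*$ fixed. Let $L(X)y$ be an estimator with $L(XD)=DL(X)$ for all diagonal sign matrices $D$. Then (2) holds at $\theta^*$ with $B_n$ replaced by the $n$-sample risk of this estimator.*

*Proof.* The risk is unchanged when signs of $\theta^*$ are flipped. Averaging over signs shows that it equals the average risk under $\mathcal N(0,\operatorname{diag}\{\theta_i^{*2}\})$, so it is at least the Bayes risk of that prior. The same equality holds for each $\hat\theta_S$. Apply Theorem 2. □

This covers every diagonal Gaussian prior, ridge regression, minimum norm interpolation and all spectral filters.

**With labels, the square disappears.** The following heuristic explains why. At effective noise level $\kappa$, the Bayes estimator saves about $\kappa/a$ degrees of freedom on a direction of mean importance $a\gg\kappa$. A label-free rule can save degrees of freedom only by discarding coefficients of typical size. However, the realised importance falls below $\kappa$ with probability of order $\sqrt{\kappa/a}$, which exceeds $\kappa/a$. Discarding these accidentally small coefficients saves enough.

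The two-point coefficients of Theorem 4(d) are never accidentally small. Giving them random signs shows that no rule satisfies (3) for all priors.

**The constant is at least 2.** Take $p=\mu_1=\sigma=1$, $\theta\sim\mathcal N(0,1/n)$ and $W=X^TX$. Every rule returns either $0$ or the least squares estimate $u$, whereas $\bar\theta=su$ with $s=W/(W+n)$. Its risk therefore exceeds $B_n\sim1/(2n)$ by at least
$$\mathbb E\big[\min(s,1-s)^2(1/n+1/W)\big]\ge(1-o(1))/(2n).$$
Five extra samples do not change these limits. The best constant in Theorem 3(a), over all rules, thus lies between $2$ and $7/2$.

## 5 ADAPTIVE ALGORITHM

Theorem 3 concerns the following procedure, which has no tuning parameter and does not split the sample.

**Algorithm 1: Sampled hard margin**

1. Draw one $\tilde\theta$ from the posterior.
2. Sort the values $\mu_i\tilde\theta_i^2$ as $v_{(1)}\ge\dots\ge v_{(p)}$.
3. Choose $0\le k\le\min(p,N-2)$ minimising $(\sigma^2+\sum_{i>k}v_{(i)})/(N-1-k)$.
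4. Run least squares on the top $k$ variables.

Although the selected set is computed from $(X,y)$, it is independent of $X$, because $(\tilde\theta,X)$ has the law of $(\theta,X)$.

## 6 AN EXAMPLE

Take the Gaussian problem of Theorem 4 with $r=100$ and $p=n^2$. The limits below follow from the theorems; no simulation is involved.

| Estimator | Prediction error divided by $\sigma^2$ |
|---|---|
| Posterior mean | $100$ |
| Any label-free hard margin | at least $10000$ |
| Algorithm 1 | at most $347.5$ |

By Theorem 4(c), plain interpolation with all the unimportant directions asymptotically coincides with the posterior mean. These directions carry no signal, but they supply the shrinkage that the hard margin lacks.

## 7 CONCLUSIONS AND FUTURE WORK

A hard margin chosen without labels can square the normalised Bayes error, and this is the worst case. One posterior draw reduces the cost to a constant factor for unimodal priors.

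Our proofs use Gaussian designs and a correctly specified prior. We have not determined the best constants in Theorem 3, or whether a different rule can avoid the extra samples. The main open question is whether Theorem 3 extends to selection among correlated features, as Theorem 2 does.

## REFERENCES

M. Barbieri and J. Berger. Optimal predictive model selection. *Ann. Statist.*, 2004.

P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

A. Belloni and V. Chernozhukov. Least squares after model selection in high-dimensional sparse models. *Bernoulli*, 2013.

L. Breiman and D. Freedman. How many variables should be entered in a regression equation? *JASA*, 1983.

Z. Cheng, H. He, P. Li and Y. Tian. Does benign overfitting exist in Bayesian linear regression? Manuscript.

S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Struct. Algorithms*, 2003.

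M. Dereziński, R. Khanna and M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.

M. Dereziński and E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585, 2022.

P. Dhillon, D. Foster, S. Kakade and L. Ungar. A risk comparison of ordinary least squares vs ridge regression. *JMLR*, 2013.

D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994.

N. Duffield, C. Lund and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 2007.

P. R. Hahn and C. Carvalho. Decoupling shrinkage and selection in Bayesian linear models. *JASA*, 2015.

A. Jalal, S. Karmalkar, A. Dimakis and E. Price. Instance-optimal compressed sensing via posterior sampling. *ICML*, 2021.

J. Kim, H. Fu, P. Bartlett, J. Lee and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

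D. Kobak, J. Lomond and B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*, 2020.

T. Kumar, K. Luo and M. Sellke. No free prune: information-theoretic barriers to pruning at initialization. *ICML*, 2024.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

M. Li, Y. Sattar, C. Thrampoulidis and S. Oymak. Exploring weight importance and Hessian bias in model pruning. arXiv:2006.10903, 2020.

P. Sollich and A. Halees. Learning curves for Gaussian process regression: approximations and bounds. *Neural Comput.*, 2002.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

D. Wu and J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*, 2020.

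# Appendices

## Appendix A Counting degrees of freedom in Theorem 2

**Lemma 1** (Breiman & Freedman, 1983). *Fix $\theta$ and $S$ with $|S|\le N-2$. Let $D_S(\theta)=\min_{\operatorname{supp}u\subset S}\|u-\theta\|_\Sigma^2$. With $N$ samples,*
$$\sigma^2+\mathbb E\|\hat\theta_S-\theta\|^2_\Sigma=(\sigma^2+D_S)\frac{N-1}{N-1-|S|}.$$

*Proof.* The population residual of the response on $x_S$ is Gaussian, has variance $\sigma^2+D_S$, and is independent of $x_S$. Use Pythagoras and $\mathbb E(X_S^TX_S)^{-1}=\Sigma_{SS}^{-1}/(N-|S|-1)$. □

The next lemma is a one-sided finite-sample form of the self-consistency equation of Sollich & Halees (2002). A related noiseless bound is Theorem 3.1 of Dereziński & Rebrova (2022).

**Lemma 2.** *Let $\theta\sim\mathcal N(0,\Lambda)$, and let $a_i$ be the eigenvalues of $\Lambda^{1/2}\Sigma\Lambda^{1/2}$. Put*
$$m=n+1,\qquad E=\sigma^2+B_n,\qquad\kappa=\frac E{n-1},\qquad d=\sum_i\frac{a_i}{a_i+\kappa}.$$
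*Then $m-d\ge m\sigma^2/E$. Consequently $\kappa d\le c_nB_n$ and $\sigma^2/\kappa+d\le m$.*

*Proof.* Take $m$ samples. Write $X\Lambda X^T=\sum_ia_iz_iz_i^T$ with independent standard Gaussian $z_i\in\mathbb R^m$, and put $G=(\sigma^2I+X\Lambda X^T)^{-1}$. Then
$$m=\sigma^2\operatorname{tr}G+\sum_ia_iz_i^TGz_i.\tag{4}$$
The quantity $1/G_{jj}$ is the variance of $y_j$ given $X$ and the other $n$ labels, so its mean is $E$. Jensen's inequality gives $\mathbb E\operatorname{tr}G\ge m/E$.

Define $G^{(i)}$ by omitting the term $a_iz_iz_i^T$, and put $q_i=z_i^TG^{(i)}z_i$. The matrix $G^{(i)}$ is independent of $z_i$ and has a rotation invariant law. Hence $q_i$ is distributed as the independent product $\chi_m^2\,G^{(i)}_{11}$. Since $G^{(i)}\succeq G$,
$$\mathbb E[1/q_i]\le E/(m-2)=\kappa.$$
By Sherman–Morrison, $a_iz_i^TGz_i=a_i/(a_i+1/q_i)$. Its mean is at least $a_i/(a_i+\kappa)$ by Jensen's inequality. Taking expectations in (4) proves the first claim, and the other two follow by substitution. □

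**Proof of Theorem 2.** Let $b_i$ be the columns of $\Sigma^{1/2}\Lambda^{1/2}$ and $\Gamma$ their Gram matrix. Draw $S$ with probability $\kappa^{-|S|}\det\Gamma_S/\det(I+\Gamma/\kappa)$. Differentiating the normalising constant in $\kappa$ gives $\mathbb E|S|=d$.

For a set of positive probability, the prior mean of $D_S(\theta)$ is
$$\bar D_S=\sum_{i\notin S}\operatorname{dist}^2(b_i,\operatorname{span}\{b_j:j\in S\})=\sum_{i\notin S}\frac{\det\Gamma_{S\cup\{i\}}}{\det\Gamma_S}.$$
When we average over $S$, each set $S'$ appears $|S'|$ times as $S\cup\{i\}$. Therefore $\mathbb E\bar D_S=\kappa d$.

Put $H=m(\sigma^2+\kappa d)/(m-d)$. The variable $\sigma^2+\bar D_S-H(1-|S|/m)$ has mean zero, so it is non-positive for some $S$. This set must have $|S|<m$. Lemma 1 with $N=n+2$, followed by Lemma 2, gives
$$\sigma^2+R_{n+2}(\hat\theta_S)\le H\le(\sigma^2+c_nB_n)E/\sigma^2.\qquad\square$$

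## Appendix B The oracle bound in Theorem 3

By Lemma 1, the risk at a fixed $\theta$ of the set $S_N(v(\theta))$ is $O(v(\theta))$, where
$$O(v)=\min_{|S|\le N-2}\frac{(N-1)(\sigma^2+\sum_{i\notin S}v_i)}{N-1-|S|}-\sigma^2.$$
This function is piecewise linear, non-decreasing and concave, with $O(0)=0$. In particular, $O(Cv)\le C\,O(v)$ for $C\ge1$.

Let $t_\nu(v)$ be the unique positive solution of $\sigma^2+\sum_i\min(v_i,t)=\nu t$. For $t=t_{N-1}(v)$, the set $S=\{i:v_i>t\}$ satisfies $\sigma^2+\sum_{i\notin S}v_i=(N-1-|S|)t$. It is therefore admissible, and
$$O(v)\le\sum_i\min(v_i,t_{N-1}(v)).\tag{5}$$

Let $\xi,\xi_1,\xi_2,\dots$ be independent of each other and of everything else, with $\mathbb P(\xi>t)=(1+t)^{-2}$. This law turns truncation into shrinkage:
$$\mathbb E\min(a\xi,t)=\frac{at}{a+t}.\tag{6}$$

**Lemma 3.** *Let $v_i=a_i\xi_i$ with $a_i\ge0$. If $\kappa>0$ and $\sigma^2/\kappa+\sum_ia_i/(a_i+\kappa)\le m$, then $\mathbb E\,t_{m+2}(v)\le\kappa$.*

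*Proof.* Omit indices with $a_i=0$ and regard the threshold $t$ as time. The set $A_t=\{i:v_i>t\}$ is a Markov process in which index $i$ leaves at rate $2/b_i$, where $b_i=a_i+t$. The process
$$x_t=\sigma^2+\sum_i\min(v_i,t)-(m+2)t$$
is continuous, has slope $|A_t|-m-2$, and first vanishes at $t_{m+2}(v)$.

While $x_t>0$, define $u=u_t>0$ by
$$x_t+\sum_{i\in A_t}\frac{b_iu}{b_i+u}=mu.\tag{7}$$
Dividing by $u$ shows that the solution is unique and that $u_0\le\kappa$. We show that $u_t$ has drift at most $-1$. All sums below run over $A_t$. Put
$$s_i=\frac{b_i}{b_i+u},\qquad D=m-\sum s_i^2=\frac{x_t}u+\sum s_i(1-s_i)>0.$$

Between jumps, differentiating (7) gives
$$u'=\frac{|A_t|-m-2+\sum(1-s_i)^2}{D}.\tag{8}$$

When $i$ leaves, $u$ drops to some $w<u$. The function $F(z)=mz-\sum b_jz/(b_j+z)$, formed before the jump, is convex and has $F'(u)=D$. Hence
$$s_iw\le\frac{b_iw}{b_i+w}=F(u)-F(w)\le D(u-w).$$
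It follows that
$$u-w\ge\frac{s_iu}{D+s_i}\ge s_iu\Big(\frac1D-\frac{s_i}{D^2}\Big).$$
Multiply by the rate $2/b_i$, use $s_iu/b_i=1-s_i$, and sum. Since $\sum s_i(1-s_i)\le D$, the jumps contribute at most $(2-2\sum(1-s_i))/D$ to the drift. Adding (8), the total drift is at most
$$\frac{|A_t|-m+\sum(1-s_i)^2-2\sum(1-s_i)}D=\frac{\sum s_i^2-m}D=-1.$$

Let $\tau$ be the minimum of a fixed time $t_*$ and the first time that $x_t\le\eta$, where $0<\eta<\sigma^2$. Up to $\tau$, the value $u_t$ is a smooth function of $(t,x_t)$ on a compact set, for each of the finitely many values of $A_t$. Dynkin's formula gives $0\le\mathbb Eu_\tau\le\kappa-\mathbb E\tau$. Let $\eta\downarrow0$ and $t_*\uparrow\infty$. □

Write $b_n(a)$ for the Bayes risk with $\Sigma=I$ and prior $\mathcal N(0,\operatorname{diag}\{a_i\})$. Write $a\xi$ for the vector $(a_i\xi_i)_i$.

**Lemma 4.** *For $N=n+5$, we have $\mathbb E\,O(a\xi)\le c_nb_n(a)$.*

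*Proof.* Take $m,\kappa,d$ from Lemma 2, so that $N-1=m+3$. We use leave-one-out thresholds, as in priority sampling (Duffield et al., 2007). Let $t^{(i)}$ be $t_{m+2}$ computed without coordinate $i$. It is independent of $\xi_i$, and Lemmas 2 and 3 give $\mathbb Et^{(i)}\le\kappa$.

Since $\min(a_i\xi_i,t)\le t$, we have $t_{m+3}(a\xi)\le t^{(i)}$. By (5), (6) and Jensen's inequality,
$$\mathbb E\,O(a\xi)\le\sum_i\mathbb E\frac{a_it^{(i)}}{a_i+t^{(i)}}\le\kappa d\le c_nb_n(a).\qquad\square$$

**Lemma 5.** *We have $\mathbb E\,O(v(\theta))\le Cc_nB_n$, with $C=3/2$ in cases (a) and (b), and $C=81\pi^4/8$ in case (c).*

*Proof.* For non-negative variables, write $Y\preceq Y'$ if $\mathbb E\min(Y,t)\le\mathbb E\min(Y',t)$ for all $t>0$. In each coordinate, $O$ is a constant plus a non-negative combination of functions $\min(\cdot,t)$ with $t\le\infty$. So if the coordinates are independent, replacing them one at a time by $\preceq$-larger variables cannot decrease $\mathbb E\,O$.

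*Cases (a) and (b).* We claim $g^2\preceq\frac32\xi$. For $t\ge3$, formula (6) gives $\mathbb E\min(\frac32\xi,t)\ge1=\mathbb Eg^2$.

For $t\le3$ we need $\mathbb E(1-g^2/t)_+\ge t/(t+3/2)$. The function $(1-x^2/t)_+$ has integral $4\sqrt t/3$, and after normalisation it has second moment $t/5$. By Jensen's inequality,
$$\mathbb E(1-g^2/t)_+\ge\frac{4\sqrt t}{3\sqrt{2\pi}}e^{-t/10}.$$
It remains to check that $f(t)=(t+3/2)t^{-1/2}e^{-t/10}\ge3\sqrt{2\pi}/4$. The logarithmic derivative of $f$ is
$$-\frac{t^2-3.5t+7.5}{10t(t+3/2)}<0,$$
and $f(3)>1.92>3\sqrt{2\pi}/4$. This proves the claim.

Condition on $V$, which is deterministic in case (a), and put $a_i=\mu_iV_i^2$. Lemma 4 gives $\mathbb E\,O(v(\theta))\le\frac32c_n\mathbb Eb_n(a)$. Revealing $V$ cannot increase the Bayes risk, so $\mathbb Eb_n(a)\le B_n$.

*Case (c).* We decompose the uniform law into smooth pieces. Place knots at $2^{-j}$ and $1-2^{-j}$ for $j\ge1$. For a knot $x$ with adjacent gaps $\ell,\ell'$, let $\rho_x(u)=\cos^2(\pi(u-x)/2\ell)$ on the first gap. Use $\ell'$ on the second gap, and set $\rho_x=0$ elsewhere.

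These functions sum to $1$ on $(0,1)$. The mass of $\rho_x$ is $(\ell+\ell')/2$, and its normalised density has Fisher information $J=\pi^2/(\ell\ell')$. Generate each $U_i$ by first drawing a piece according to its mass. Let $J_i$ be the information of that piece, and put $a_i=\mu_iV_i^2/J_i$.

Reveal $V$ and the pieces, and omit the coordinates with $V_i=0$. The variables $\beta_i=\sqrt{\mu_i}\theta_i$ are then independent, with compactly supported $C^1$ densities of information $1/a_i$. Condition also on $Z=X\Sigma^{-1/2}$, and let $\psi=\nabla_\beta\log p(\beta,y)$. For the conditional posterior mean $\hat\beta$, integration by parts gives
$$\mathbb E(\hat\beta-\beta)\psi^T=I,\qquad \mathbb E\psi\psi^T=\operatorname{diag}\{1/a_i\}+Z^TZ/\sigma^2.$$
By Cauchy–Schwarz, $\mathbb E\|\hat\beta-\beta\|^2\ge\operatorname{tr}(\mathbb E\psi\psi^T)^{-1}$. This is the van Trees inequality. The right side is the trace of the Gaussian posterior covariance, so
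$$B_n\ge\mathbb Eb_n(a).\tag{9}$$

The central piece has $J^{-1/2}=1/(4\pi)$. For $j\ge2$, two pieces of mass $3\cdot2^{-j-2}$ each have $J^{-1/2}=2^{-j}/(\sqrt2\pi)$. Summing the masses gives $\mathbb P(J^{-1/2}\le t)\le3\sqrt2\pi t$ for all $t>0$. Thus $18\pi^2/J$ stochastically dominates $U^2$.

Next put $C'=(3\pi/4)^2$. For $t\le1$,
$$\mathbb E\min(C'U^2\xi,t)\ge t\Big(1-\int_0^\infty\frac{t\,du}{C'u^2+t}\Big)=t\Big(1-\frac23\sqrt t\Big)=\mathbb E\min(U^2,t).$$
For $t\ge1$, $\mathbb E\min(U^2,t)$ is constant, so the comparison persists. Hence $U^2\preceq C\xi/J$ with $C=18\pi^2C'=81\pi^4/8$.

Conditioning on $V$ gives $\mathbb E\,O(v(\theta))\le C\,\mathbb E\,O(a\xi)$. Lemma 4 and (9) finish the proof. □

## Appendix C The posterior draw in Theorem 3

Given the data, $\theta$ is independent of $\tilde\theta$. Therefore
$$R_N(\hat\theta_{\hat S})=B_N+\mathbb E\|\hat\theta_{\hat S}-\bar\theta\|_\Sigma^2.$$
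The triples $(\tilde\theta,X,y)$ and $(\theta,X,y)$ have the same law. In the last expectation we may thus replace $\hat S$ by $S=S_N(v(\theta))$. Expanding around $\theta$ gives
$$R_N(\hat\theta_{\hat S})=2B_N+\mathbb E\,O(v(\theta))-2\,\mathbb E\langle\hat\theta_S-\theta,\bar\theta-\theta\rangle_\Sigma.\tag{10}$$
Cauchy–Schwarz, Lemma 5 and $B_N\le B_n$ yield (3) with $K=1+(1+\sqrt C)^2$. This is below $6$ in case (b) and below $1100$ in case (c). Case (a) follows from (10), Lemma 5 and the next lemma.

**Lemma 6.** *For a centred diagonal Gaussian prior, the expected inner product in (10) is non-negative.*

*Proof.* Coordinates of prior variance zero are never selected and can be omitted. Use the coordinates $\beta=\Sigma^{1/2}\theta\sim\mathcal N(0,A)$ and $Z=X\Sigma^{-1/2}$, with columns $z_i$.

Condition on all the $|\beta_i|$. This fixes $S$ and leaves independent uniform signs. Put
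$$T=S^c,\qquad G=(\sigma^2I+ZAZ^T)^{-1},\qquad M=(Z_S^+)^TA_SZ_S^T,$$
where $Z_S^+$ is the pseudoinverse. The two estimators are $Z_S^+y$, extended by zeros, and $AZ^TGy$. Averaged over signs and noise, the inner product of their errors is
$$\sigma^2\operatorname{tr}(MG)+\sum_{i\in T}\beta_i^2\big[1-a_iz_i^TGz_i+\operatorname{tr}(MGz_iz_i^T)\big].$$
We have $a_iz_i^TGz_i\le1$, so it remains to treat the traces.

Condition on $Z_S$, and work in an orthonormal eigenbasis $(u_j)$ of $K_S=Z_SA_SZ_S^T$, with eigenvalues $k_j\ge0$. Since $M=(Z_S^+)^TZ_S^+K_S$, its diagonal entries are $k_j\|Z_S^+u_j\|^2\ge0$.

In this basis $Z_T$ is still standard Gaussian. Flipping the signs of its rows shows that the conditional means of $G$ and $Gz_iz_i^T$ are diagonal. The first has positive entries, so it suffices to show that the second has non-negative entries.

Let $w_l^T$ be the rows of $Z_T$, and put
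$$\delta_l=\sigma^2+k_l,\qquad Q=\Big(A_T^{-1}+\sum_{l\ne j}w_lw_l^T/\delta_l\Big)^{-1}.$$
By the Woodbury identity, column $j$ of $A_TZ_T^TG$ is $Qw_j/(\delta_j+w_j^TQw_j)$. Hence
$$a_i(Gz_iz_i^T)_{jj}=\Big[\frac{Qw_jw_j^T}{\delta_j+w_j^TQw_j}\Big]_{ii}.$$
Given $Q$, the mean of the bracketed matrix is diagonal in an eigenbasis of $Q$, with non-negative entries. It is therefore positive semidefinite, and its $(i,i)$ entry is non-negative. □

## Appendix D Concentration in Theorem 4

Write $Z=X\Sigma^{-1/2}$, and let $Z_1$ be its first $k_0$ columns. For a set $S$ of size $k\le n$, put $T=\{1,\dots,k_0\}\setminus S$. Since $1+ak_0\ge an$,
$$1+a|T|\ge a(n-k_0+|T|)\ge a(n-k).\tag{11}$$

**Part (a).** We have $B_n=\mathbb E\operatorname{tr}(a^{-1}I+Z_1^TZ_1)^{-1}$. Put $\lambda=r^{-2}$ and $\phi=1-\lambda$. By the Marchenko–Pastur theorem, $B_n\to\phi g$, where $g>0$ solves
$$\phi\lambda g^2+(1-\phi+\lambda)g=1.$$
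This equation gives $(1+\phi g)^2=r^2$. Removing finitely many rows does not change the limit.

**Part (b).** Let $s_l$ and $u_l$ be the singular values and left singular vectors of $Z_S$. The risk $\rho_S$ of $\hat\theta_S$ given $X$ satisfies
$$1+\rho_S=1+a|T|+\sum_ls_l^{-2}\big(1+a\|Z_T^Tu_l\|^2\big).\tag{12}$$
A label-free rule has risk at least $\mathbb E\min_S\rho_S$. There are at most $(p+1)^n=e^{o(n^2)}$ sets.

First let $k\le k_0$. Put
$$\delta=(1-\sqrt\phi)/2,\qquad w_l=\min(s_l^{-2},(\delta^2n)^{-1}),\qquad W_S=\sum_lw_l.$$
The bound $\mathbb P(s_{\min}\le\sqrt n-\sqrt k-t)\le2e^{-t^2/2}$ (Vershynin, 2010, Corollary 5.35) shows that truncation occurs with exponentially small probability.

Each diagonal entry of $(Z_S^TZ_S)^{-1}$ has law $1/\chi^2_{n-k+1}$. Thus its trace has mean $k/(n-k-1)$ and bounded second moment. Cauchy–Schwarz gives $\mathbb EW_S\ge k/(n-k)-o(1)$, uniformly in $S$.

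The vector of singular values is $1$-Lipschitz in Frobenius norm, so $W_S$ is $2/(\delta^3n)$-Lipschitz in $Z_S$. Gaussian concentration gives
$$\mathbb P(W_S\le\mathbb EW_S-\eta)\le e^{-\eta^2\delta^6n^2/8}.$$

Given $Z_S$, the variables $\|Z_T^Tu_l\|^2$ are independent $\chi^2_{|T|}$, and $|T|\sum w_l^2\le\delta^{-4}$. For non-negative weights $\alpha$, Laurent & Massart (2000, Lemma 1) give $\mathbb P(\sum\alpha_l(g_l^2-1)<-2\|\alpha\|\sqrt x)\le e^{-x}$. Hence, outside an event of probability $e^{-x}$,
$$a\sum_lw_l\|Z_T^Tu_l\|^2\ge a|T|W_S-2a\sqrt x/\delta^2.$$

Take $x=2n\log(p+1)$, so that $a\sqrt x\to0$, and let $\eta\to0$ sufficiently slowly. By a union bound, (11) and (12), with probability tending to one all sets with $k\le k_0$ satisfy
$$W_S\ge\frac k{n-k}-o(1),\qquad1+\rho_S\ge(1+a|T|)(1+W_S)-o(1)\ge r^2-o(1).$$

If $k>k_0$, choose $S'\subset S$ of size $k_0$. Adding columns increases the trace of the inverse Gram matrix. On the same event,
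$$1+\rho_S\ge1+W_{S'}\ge\frac n{n-k_0}-o(1)\ge r^2-o(1).$$

**Part (c).** This is the implicit ridge effect described by Kobak et al. (2020). Let $X_2$ contain the remaining columns, of common variance $\mu$. Since $p/n\to\infty$, we have $\|aX_2X_2^T-I\|\to0$ in probability. Also $\|y\|$ and $\|Z_1\|$ are $O_P(\sqrt n)$. Thus $\alpha=(XX^T)^{-1}y$ satisfies
$$\|\alpha\|=O_P(n^{-1/2}),\qquad\|\alpha-(Z_1Z_1^T+a^{-1}I)^{-1}y\|=o_P(n^{-1/2}).$$
Multiplying by $Z_1^T$ shows that the first block of $\hat\theta-\bar\theta$ tends to zero. The second block contributes $\mu\|X_2^T\alpha\|^2=O_P(n/(p-k_0))$, which also tends to zero.

**Part (d).** The first claim follows from the sign averaging in Corollary 1 and part (a).

For fixed $S$, the omitted signal plus noise is $\mathcal N(0,(1+a|T|)I)$ and is independent of $Z_S$. Therefore
$$1+\|\hat\theta_S-\theta\|_\Sigma^2\overset d=(1+a|T|)\Big(1+\frac{\chi_k^2}{\chi^2_{n-k+1}}\Big)\overset d=\frac{1+a|T|}{L}.$$
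The two chi-squares are independent, and $L$ is the squared norm of $n-k+1$ coordinates of a uniform unit vector in $\mathbb R^{n+1}$.

Put $j=n-k_0+|T|$. Then $j\ge n-k$, and $n/(2r^2)\le j\le n$ for large $n$. The variable $L$ is at most the squared norm of $j+1$ coordinates. For $M>1$, Lemma 2.2 of Dasgupta & Gupta (2003) gives
$$\mathbb P\Big(L\ge M\frac{j+1}{n+1}\Big)\le e^{-(j+1)(M-1-\log M)/2}\le e^{-j(M/2-\log2)/2}.$$

A set with this value of $j$ omits at most $j$ of the first $k_0$ directions. It includes $j-(n-k)\le j$ of the others. The number of such sets is therefore at most
$$(en/j)^j(ep/j)^j\le(4e^2\gamma r^4)^j.$$
With $M=16\log(e\gamma r)$, the product of the last two bounds is at most $e^{-j/4}$. Its sum over $j\ge n/(2r^2)$ tends to zero. By (11), with probability tending to one every $S$ satisfies
$$1+\|\hat\theta_S-\theta\|_\Sigma^2\ge\frac{aj(n+1)}{M(j+1)}\ge\frac{r^2}{17\log(e\gamma r)}.\qquad\square$$
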